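\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Hm}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Polynomial Mode Features under Changing Quality:\\
A Sharp Budget for Arbitrary Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many fixed features does regime inference need when the observation
quality varies and the decoder may be any measurable function? For two
centered Gaussian regimes in $r$ modes, Hamzi and Owhadi proved that an
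exact linear log-odds decoder needs $r(r+1)/2$ quadratic features. Their
bound does not cover nonlinear decoders and gives no risk gap. We show
that the budget for arbitrary decoders is $r$, to first order. While $r$
quadratic forms lose nothing, any $(1-\alpha)r$ polynomial features of
bounded degree lose, at some quality, a fraction of the class information
that does not depend on $r$. This holds for every pair of distinct regimes
at bounded distance. We also show that $m$ features of degree $d$ explain
at most $O(md)$ of the total variance of a standard Gaussian vector, in
every dimension. As a result, nonlinear decoding moves the spectral error
bound of Hamzi and Owhadi from index $m$ to an index of order $m^2$, and no
further. The proofs bound the volume of a real polynomial image by means of
its complex fibers.
\end{abstract}

\section{Introduction}
Stochastic Kernel Mode Decomposition \cite{HO} infers a regime from the
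coordinates of $r$ recovered modes, observed in Gaussian noise of known
covariance. This covariance, called the quality, may change from record to
record. The coordinates are often reduced to a few energies or other
quadratic features, which are fixed before the quality is known.

Hamzi and Owhadi determined the cost of this reduction when the log odds
are decoded linearly. If the quality ranges over an open set, exact
decoding needs all $r(r+1)/2$ quadratic features
\cite[Theorem~4.4]{HO}. With $m$ features, the least squared error under a
reference Gaussian law is half the sum of the eigenvalues of a Gram matrix
beyond index $m$ \cite[Proposition~4.5]{HO}. They point out that a
nonlinear decoder can evade the feature count, and that neither result
bounds the log loss from below.

This paper determines how much of these lower bounds survives for an
arbitrary decoder. The features are real numbers known to infinite
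precision. Neither their coefficients nor the regularity of the decoder is
restricted.

\subsection{The question and contributions}
The question is whether nonlinear decoding allows a short list of fixed
features to be nearly sufficient at every quality. For features of bounded
degree, it does not.

\begin{enumerate}
\item \textbf{A sharp budget in log loss (Section~\ref{sec:budget}).}
Theorem~\ref{thm:budget} shows that $(1-\alpha)r$ features lose a
dimension-independent fraction of the class information under the actual
class mixture. Since $r$ quadratic forms lose nothing, the leading constant
is optimal.
\item \textbf{The value of a small budget (Section~\ref{sec:small}).}
Theorem~\ref{thm:levels} bounds, independently of $r$, the linear and
quadratic variation that $m$ features can explain.
Corollary~\ref{cor:spectral} deduces a spectral error bound for arbitrary
decoders, with the optimal index order $m^2$.
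Proposition~\ref{prop:total} gives regimes for which $o(r)$ features lose
almost the whole label.
\item \textbf{A reconstruction bound for polynomial maps
(Section~\ref{sec:recon}).}
Both results rest on Theorem~\ref{thm:smallball}. It implies that
$(1-\alpha)n$ polynomials of degree $d$ leave a mean squared error of at
least $e^{-O(d/\alpha)}$ per coordinate in a standard Gaussian vector of
dimension $n$.
\end{enumerate}

\subsection{Relation to existing results}
The upper bound on the budget is elementary and belongs to
almost-everywhere phase retrieval \cite{BCE}. The new content is the lower
bounds. Their closest statistical precedent is due to Barnes, Han and
\"Ozg\"ur \cite{BHO}. A $k$-bit summary of a Gaussian vector has Fisher
information of trace $O(k)$ for the mean and $O(k^2)$ for the variances.
Theorem~\ref{thm:levels} gives the same orders for real-valued polynomial
features, whose values cannot be counted. The analog compression theory of
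Wu and Verd\'u \cite{WV} also treats real-valued summaries, under a
linearity or regularity condition on the encoder or decoder.

Geometrically, a lower bound must show that typical fibers of the feature
map are spread out. Gromov's waist inequality gives one large fiber
\cite{Gromov}, and Alpert and Guth show that most fibers of a continuous
map can be small \cite{AG}. For holomorphic maps every fiber is large, by
Lelong's volume bound and Klartag's Gaussian refinement \cite{Klartag}. We
apply this principle to the complexification of a real map. The weighted
form that we need follows from the monotonicity computation of Huisken and
Ecker \cite{Huisken,EH}. The outcome is an estimate of quantitative Sard
type \cite{YC} whose loss is only exponential in $n+md$. Kosov and Zhukova
\cite{KZ} prove dimension-free regularity for the law of a polynomial
image, whereas our object is the conditional law on a fiber.

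Three further devices are borrowed. Rotating between independent Gaussian
vectors is the Maurey--Pisier argument, which Kane applied to polynomials
\cite{Kane}. Deducing a second-order bound from a first-order one by
splitting the variables goes back to Talagrand \cite{Talagrand}. Revealing
an auxiliary variable to make two inputs independent is standard in
communication complexity \cite{BJKS}.

\subsection{Organization}
Section~\ref{sec:model} defines the model. Section~\ref{sec:recon} proves
the reconstruction bound. Sections~\ref{sec:budget} and~\ref{sec:small}
apply it and can be read independently. Section~\ref{sec:discussion}
discusses the scope, and Section~\ref{sec:conclusion} concludes.

\section{Fixed features and quality-aware decoders}
\label{sec:model}
\subsection{The model and a lossless representation}
Let $Y\in\{0,1\}$ have priors $\pi_0,\pi_1>0$. At a known quality
$D\succ0$, the observed mode coordinates $Z\in\R^r$ satisfy
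\[
 Z\mid Y=k\sim\N(0,C_k+D),\qquad C_k\succ0 .
\]

\begin{definition}[Feature map and log-loss gap]
A \emph{feature map of size $m\ge1$ and degree $d\ge1$} is a map
$F:\R^r\to\R^m$ whose components are real polynomials of degree at most
$d$. Its \emph{gap} at quality $D$ is
\[
 \Delta(F,D)=I_D(Y;Z\mid F(Z))=H_D(Y\mid F(Z))-H_D(Y\mid Z).
\]
\end{definition}

The gap is the least excess log loss of any Borel decoder that sees $F(Z)$
and $D$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and
$\Hm^j$ is $j$-dimensional Hausdorff measure. The symbols
$\kappa_0,\kappa_1,\ldots$ denote absolute constants.

\begin{proposition}[A lossless budget]
\label{prop:upper}
The $r$ quadratic forms $z_1^2,z_1z_2,\ldots,z_1z_r$ have gap zero for all
$C_0$, $C_1$ and $D$. So do the $r+1$ energies
$z_1^2,\ldots,z_r^2,(z_1+\cdots+z_r)^2$.
\end{proposition}
\begin{proof}
The posterior is an even function of $z$. The first list determines
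$\pm z$ when $z_1\ne0$. The second determines $\pm z$ unless some nonempty
set of coordinates sums to zero. Both exceptional sets are null.
\end{proof}

\subsection{Counting dimensions does not give a lower bound}
Let $X$ be a standard Gaussian vector. Choose a fine finite partition of
its range and number the cells. Polynomials are dense in Gaussian $L^2$, so
some polynomial is within $1/3$ of the cell number with probability close
to one. A single feature of large degree therefore reconstructs $X$ with
arbitrarily small mean squared error.

Even one quadratic feature can explain more variance than any linear one.
Take $F=X_2(1+X_1/4)$. Linear regression of $X_2$ on $F$ and of $X_1$ on
$F^2$ gives
\[
 \E\|\E[X\mid F]\|^2\ge\frac{16}{17}+\frac{8}{97}>1 .
\]

\section{Reconstruction from polynomial features}
\label{sec:recon}
In this section $X\sim\N(0,I_n)$, and $F:\R^n\to\R^m$ is a feature map of
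degree $d$ and size $m<n$. Put $q=md$ and $k=n-m$. Extend $F$ to $\C^n$,
write $F'$ for its derivative, and define
\[
 J(z)=\det\{F'(z)F'(z)^*\}^{1/2},\qquad
 \bar J(x)=\{\E\,J(x+\zeta)^{1/q}\}^{q}.
\]
Here $\zeta\in\C^n$ has density $\pi^{-n}e^{-\|z\|^2}$. By the
Cauchy--Binet formula, $J=\|\omega\|$, where $\omega$ is the vector of
$m\times m$ minors of $F'$. Its entries are polynomials of degree at most
$q$.

The part of a real fiber that lies in a small ball has small volume. An
accurate decoder would therefore need many fibers, so the image of $F$
would have to be large compared with $J$. We exclude this by showing that
each point of the image carries a large complex fiber.

\subsection{Algebraic volume and the size of the Jacobian}
The first lemma is a standard consequence of B\'ezout's theorem. For the
area and coarea formulas see \cite[\S3.2]{Federer}.

\begin{lemma}[Gaussian volume of a level set]
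\label{lem:bezout}
Let $\Phi:\R^N\to\R^j$, $j<N$, have polynomial components of degree at most
$d$. Let $S$ be the part of a level set on which $\Phi'$ has rank $j$. For
all $w\in\R^N$ and $t>0$,
\[
 \int_S e^{-\|z-w\|^2/t}\,d\Hm^{N-j}(z)\le 2^Nd^{\,j}(\pi t)^{(N-j)/2}.
\]
\end{lemma}
\begin{proof}
There are at most $2^N$ projections $p$ onto coordinate subspaces of
dimension $N-j$. At each point of $S$ their tangential Jacobians have
squares summing to one, so the Jacobians sum to at least one. Points of
$S$ with a given projection and nonzero tangential Jacobian are
nondegenerate solutions of $j$ equations in $j$ unknowns. There are at most
$d^{\,j}$ of them. Bound the integrand by $e^{-\|p(z)-p(w)\|^2/t}$ and
apply the area formula to each $p$.
\end{proof}

We use the Carbery--Wright inequality with moment parameter one
\cite[Theorem~8]{CW}. For every nonzero real polynomial $P$ of degree at
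most $j$, in any dimension,
\begin{equation}
 \Prob\bigl(|P(X)|^{1/j}\le\epsilon\,\E|P(X)|^{1/j}\bigr)
 \le\kappa_0\epsilon\qquad(\epsilon>0).
 \label{eq:cw}
\end{equation}

\begin{lemma}[Real and complex Jacobians have the same scale]
\label{lem:scale}
Suppose $J\not\equiv0$ and put $\Lambda=\E J(X)^{1/q}>0$. For $s>0$,
\[
 \Prob\{J(X)<(e^{-s}\Lambda)^q\}\le\kappa_0e^{-s},\qquad
 \Prob\{\bar J(X)>(e^{s}\Lambda)^q\}\le2e^{-s}.
\]
\end{lemma}
\begin{proof}
The first bound is \eqref{eq:cw} with $P=J^2$ and $j=2q$. For the second,
let $X'$ be an independent copy of $X$. The function
$T(\varphi)=\omega(X\cos\varphi+X'\sin\varphi)$ is a vector trigonometric
polynomial of degree at most $q$. Hence
$e^{iq\varphi}T(\varphi)=Q(e^{i\varphi})$ for a vector polynomial $Q$. The
function $\|Q\|^{1/q}$ is subharmonic, so for $\tau>0$
\[
 e^{-\tau}\|T(i\tau)\|^{1/q}=\|Q(e^{-\tau})\|^{1/q}
 \le\int\|T(\varphi)\|^{1/q}\,d\mu(\varphi),
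\]
where $\mu$ is harmonic measure on the unit circle seen from $e^{-\tau}$.
For real $\varphi$, the vector $X\cos\varphi+X'\sin\varphi$ is standard
Gaussian. The right side thus has mean $\Lambda$.

Choose $\sinh^2\tau=1/2$, so that $e^\tau<2$. Then
$X\cosh\tau+iX'\sinh\tau$ has the law of $X+\zeta$, with $\zeta$
independent of $X$. Therefore $\E\bar J(X)^{1/q}\le2\Lambda$, and Markov's
inequality applies.
\end{proof}

\subsection{Complex fibers bound the real image}

\begin{lemma}[Weighted volume of a complex fiber]
\label{lem:fiber}
Let $y$ be a regular value of $F:\C^n\to\C^m$, let $V=F^{-1}(y)\subset\C^n$,
and let $x\in V$. Then
\[
 \pi^{-k}\int_V\frac{e^{-\|z-x\|^2}}{J(z)}\,d\Hm^{2k}(z)
 \ge\frac1{\bar J(x)} .
\]
\end{lemma}
\begin{proof}
Fix $\epsilon>0$ and put $u=\frac12\log(J^2+\epsilon)$. This function is
smooth, plurisubharmonic and bounded below, and its derivatives grow at
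most polynomially. Define
\[
 u_t(z)=\E\,u(z+\sqrt{1-t}\,\zeta),\qquad f_t=e^{-u_t},\qquad
 \rho_t(z)=(\pi t)^{-k}e^{-\|z-x\|^2/t},
\]
for $0\le t\le1$, with $t>0$ in $\rho_t$. Each $u_t$ is plurisubharmonic,
and $\partial_tu_t=-\frac14\mathcal Lu_t$, where $\mathcal L$ is the
Laplacian of $\R^{2n}$.

The set $V$ is a closed complex submanifold, hence minimal. Its Laplacian
$\mathcal L_V$ therefore acts on an ambient function as the tangential
trace of the Hessian. The normal spaces of $V$ are complex subspaces, so
plurisubharmonicity gives $\mathcal Lu_t\ge\mathcal L_Vu_t$. On $V$ we
obtain
\begin{align*}
 (\partial_t+\tfrac14\mathcal L_V)f_t
 &=\tfrac14f_t\{\mathcal Lu_t-\mathcal L_Vu_t+\|\nabla_Vu_t\|^2\}\ge0,\\
 (\partial_t-\tfrac14\mathcal L_V)\rho_t
 &=t^{-2}\|(z-x)^\perp\|^2\rho_t\ge0,
\end{align*}
where $\perp$ denotes the normal component. It follows that
\[
 \frac{d}{dt}\int_Vf_t\rho_t
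 \ge\frac14\int_V(f_t\mathcal L_V\rho_t-\rho_t\mathcal L_Vf_t)=0 .
\]
Locally uniformly in $t>0$, each integrand is bounded by a polynomial times
a Gaussian. Such functions are integrable on $V$, by Lemma~\ref{lem:bezout}
for $(\operatorname{Re}F,\operatorname{Im}F)$. This justifies the
differentiation and, with a radial cutoff, the integration by parts.

Since $V$ is smooth at $x$, we have
$\liminf_{t\downarrow0}\int_Vf_t\rho_t\ge f_0(x)$. Monotonicity and
Jensen's inequality now give
\[
 \int_V\frac{\rho_1}{J}\ge\int_Vf_1\rho_1\ge e^{-\E u(x+\zeta)}
 \ge\bigl\{\E\,(J(x+\zeta)^2+\epsilon)^{1/(2q)}\bigr\}^{-q}.
\]
Let $\epsilon\downarrow0$.
\end{proof}

\begin{lemma}[Volume of the real image]
\label{lem:image}
Suppose $J\not\equiv0$. For $\lambda>0$, the image $E$ under $F$ of the
compact set $\{x\in\R^n:\|x\|^2\le6n,\ \bar J(x)\le\lambda\}$ has Lebesgue
measure
\[
 |E|\le\pi^{-k}(8\pi e^6)^nd^{\,m}\lambda .
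\]
\end{lemma}
\begin{proof}
By Sard's lemma for varieties \cite[\S3A]{Mumford}, the critical values of
$F:\C^n\to\C^m$ lie in a proper algebraic subset. That subset meets $\R^m$
in a null set, so almost every $y\in E$ is regular. Apply
Lemma~\ref{lem:fiber} at a preimage $x$ of $y$ in the given compact set.
Since $\|z-x\|^2\ge\frac12\|z\|^2-6n$,
\begin{equation}
 \int_{F^{-1}(y)}\frac{e^{-\|z\|^2/2}}{J(z)}\,d\Hm^{2k}(z)
 \ge\frac{\pi^ke^{-6n}}{\lambda}.
 \label{eq:eachfiber}
\end{equation}

All these complex fibers lie in
$\mathcal M=\{z\in\C^n:\operatorname{Im}F(z)=0,\ J(z)>0\}$, a real manifold
of dimension $2n-m$. We claim that the coarea Jacobian of
$F:\mathcal M\to\R^m$ is at most $J$. At $z\in\mathcal M$, let
$l_1,\ldots,l_m$ be the vectors orthogonal to $\ker F'(z)$ that $F'(z)$
maps to the standard basis. Their real span is the orthogonal complement of
the kernel in $T_z\mathcal M$. Their Hermitian Gram matrix is
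$\Gamma=(F'F'^*)^{-1}$, so the Jacobian is
$(\det\operatorname{Re}\Gamma)^{-1/2}$. Now
$\operatorname{Re}\Gamma=(\Gamma+\overline\Gamma)/2$, and concavity of
$\log\det$ gives $\det\operatorname{Re}\Gamma\ge\det\Gamma=J^{-2}$. This
proves the claim.

Integrate \eqref{eq:eachfiber} over $E$. The coarea formula and
Lemma~\ref{lem:bezout} for $\operatorname{Im}F$ yield
\[
 |E|\,\frac{\pi^ke^{-6n}}{\lambda}
 \le\int_{\mathcal M}e^{-\|z\|^2/2}\,d\Hm^{2n-m}
 \le4^nd^{\,m}(2\pi)^n. \qedhere
\]
\end{proof}

\subsection{No decoder reconstructs the vector accurately}

\begin{theorem}[Reconstruction from fewer features than coordinates]
\label{thm:smallball}
Let $F:\R^n\to\R^m$ be a feature map of degree $d$ with $m<n$. For every
Borel $g:\R^m\to\R^n$, every $s\ge1$ and every $\delta>0$,
\begin{equation}
 \Prob\bigl(\|X-g(F(X))\|<\delta\sqrt n\bigr)
 \le\kappa_1e^{-s}+e^{-n}+e^{11n+4mds}\,\delta^{\,n-m}.
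 \label{eq:smallball}
\end{equation}
\end{theorem}
\begin{proof}
Suppose first that $J\not\equiv0$, and let
\[
 \Omega=\{x\in\R^n:\|x\|^2\le6n,\quad J(x)\ge(e^{-s}\Lambda)^q,\quad
 \bar J(x)\le(e^s\Lambda)^q\}.
\]
Since $\E e^{\|X\|^2/4}=2^{n/2}$, we have
\begin{equation}
 \Prob(\|X\|^2>6n)\le e^{-n}.
 \label{eq:chisq}
\end{equation}
Together with Lemma~\ref{lem:scale}, this gives
$\Prob(X\notin\Omega)\le\kappa_1e^{-s}+e^{-n}$ for $\kappa_1=\kappa_0+2$.

Let $A=\{x\in\Omega:\|x-g(F(x))\|<\delta\sqrt n\}$. For each $y$, the set
$A\cap F^{-1}(y)$ lies in the ball of radius $\delta\sqrt n$ about $g(y)$.
Lemma~\ref{lem:bezout} with $t=\delta^2$ gives
\[
 \Hm^k(A\cap F^{-1}(y))\le(2e)^nd^{\,m}\pi^{k/2}\delta^k .
\]
The Gaussian density is at most one. The real coarea formula and
Lemma~\ref{lem:image} therefore give
\[
 \Prob(X\in A)
 \le(e^{-s}\Lambda)^{-q}\int_{F(\Omega)}\Hm^k(A\cap F^{-1}(y))\,dy
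 \le(16\pi e^7)^nd^{\,2m}e^{2qs}\delta^k .
\]
The unknown scale $\Lambda$ has cancelled. Since $16\pi<e^4$ and
$d^{\,2m}\le e^{2mds}$, this proves \eqref{eq:smallball}.

Now suppose $J\equiv0$. By Lusin's theorem we may assume that $g$ is
continuous. Put $F_t(x)=F(x)+t(x_1,\ldots,x_m)$. The first $m\times m$ minor
of $F_t'(0)$ is a monic polynomial in $t$, so it is nonzero for all small
$t>0$. Thus \eqref{eq:smallball} holds for $F_t$. Its event is defined by a
strict inequality, so Fatou's lemma passes the bound to $F$.
\end{proof}

\begin{corollary}[Residual variance]
\label{cor:mmse}
If $0<\alpha<1$ and $m\le(1-\alpha)n$, then
\[
 \sum_{i=1}^n\E\Var(X_i\mid F(X))\ge e^{-\kappa_2d/\alpha}\,n .
\]
\end{corollary}
\begin{proof}
Take $s=\log(8\kappa_1)$ and $\delta=e^{-(12+4ds)/\alpha}$, and let $g$ be
the conditional mean. Since $n\ge2$, the right side of \eqref{eq:smallball}
is at most $1/8+2e^{-n}<1/2$. The mean squared error is thus at least
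$\delta^2n/2$.
\end{proof}

\section{The feature budget under changing quality}
\label{sec:budget}
Corollary~\ref{cor:mmse} concerns the whole vector, whereas a classifier
needs only one quadratic form at each quality. The quality also tells the
decoder something about $Z$. We deal with the first point by varying which
pairs of modes interact, and with the second by conditioning.

\subsection{Pair products remain uncertain}

\begin{lemma}[Weighted residual of the pair products]
\label{lem:pairs}
Let $X\sim\N(0,I_n)$, and let $F$ have degree $d$ and size $m$ with
$m+2\le(1-\gamma)n$, $0<\gamma<1$. Put $R_{ij}=\E\Var(X_iX_j\mid F(X))$.
For every $\theta\in\R^n$,
\[
 Q(\theta):=\sum_{i\ne j}(\theta_i+\theta_j)^2R_{ij}
 \ge e^{-\kappa_3d/\gamma}\,n\|\theta\|^2 .
\]
\end{lemma}
\begin{proof}
Fix $i\ne i'$. Further conditioning can only reduce the mean conditional
variance. So for $j\notin\{i,i'\}$, both $R_{ij}$ and $R_{i'j}$ are at least
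\[
 \E\bigl[\min(X_i^2,X_{i'}^2)\Var(X_j\mid F(X),X_i,X_{i'})\bigr].
\]
Given $X_i$ and $X_{i'}$, the map $F$ is a feature map of the other $n-2$
coordinates, and $m\le(1-\gamma)(n-2)$. Since $n\ge4$,
Corollary~\ref{cor:mmse} gives
\begin{equation}
 \sum_{j\notin\{i,i'\}}\min(R_{ij},R_{i'j})\ge an,\qquad
 a=\tfrac12e^{-\kappa_2d/\gamma}\,\E\min(X_1^2,X_2^2)\le1 .
 \label{eq:rows}
\end{equation}

Write $\theta=\bar\theta\mathbf1+\theta^\circ$ with
$\theta^\circ\perp\mathbf1$. For every $j$,
$(\theta_i+\theta_j)^2+(\theta_{i'}+\theta_j)^2
\ge\frac12(\theta_i-\theta_{i'})^2$. By \eqref{eq:rows}, rows $i$ and $i'$
of the sum $Q(\theta)$ together contribute at least
$\frac12an(\theta_i-\theta_{i'})^2$. Summing over $i<i'$ gives
$(n-1)Q(\theta)\ge\frac12an^2\|\theta^\circ\|^2$, and hence
\[
 n\|\theta^\circ\|^2\le2Q(\theta)/a .
\]
Next, \eqref{eq:rows} gives $Q(\bar\theta\mathbf1)\ge4an^2\bar\theta^2$,
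and $R_{ij}\le1$ gives $Q(\theta^\circ)\le4n\|\theta^\circ\|^2$. As $Q$ is
a nonnegative quadratic form,
\[
 4an^2\bar\theta^2\le2Q(\theta)+2Q(\theta^\circ)\le18\,Q(\theta)/a .
\]
The last two displays give $n\|\theta\|^2\le7Q(\theta)/a^2$.
\end{proof}

\subsection{A uniform log-loss gap below the lossless budget}
Fix a nominal quality $D_*$ and put $\Sigma=C_0+D_*$. Choose $\eta>0$ with
$D_*\succ\eta\Sigma$, and let
\[
 \mathcal U=\{D:-\eta\Sigma\preceq D-D_*\preceq\eta\Sigma\}.
\]
Every quality in $\mathcal U$ is positive definite. Let
$e^{\theta_1},\ldots,e^{\theta_r}$ be the eigenvalues of
$\Sigma^{-1}(C_1+D_*)$. Then $\|\theta\|$ is the affine-invariant distance
between the two observed covariances. It vanishes only when $C_0=C_1$.

\begin{theorem}[Sharp feature budget for arbitrary decoders]
\label{thm:budget}
Let $0<\alpha<1$, $r\ge12/\alpha$ and $\|\theta\|\le K$. There is a random
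quality $D$, taking finitely many values in $\mathcal U$, such that every
feature map $F$ of degree $d$ and size $m\le(1-\alpha)r$ satisfies
\begin{equation}
 \E_D\,\Delta(F,D)\ge c\,\|\theta\|^2\ge c'\,\E_D\,I_D(Y;Z).
 \label{eq:budget}
\end{equation}
The constants $c,c'>0$ depend only on $\alpha$, $d$, $\eta$, $K$ and the
priors.
\end{theorem}

\begin{proof}
An invertible linear change of coordinates preserves sizes, degrees and
gaps. We may therefore assume that $\Sigma=I_r$ and
$C_1+D_*=\operatorname{diag}(e^{\theta_i})$. Put
$\beta=\min(\eta,\alpha/8,e^{-K}/2)$.

\emph{The qualities.}
Choose $\lfloor r/2\rfloor$ disjoint pairs of coordinates uniformly at
random. Give each pair $\{i,j\}$ an independent uniform sign
$\epsilon_{ij}$. Form $D\in\mathcal U$ by adding $\epsilon_{ij}\beta$ to the
entries $ij$ and $ji$ of $D_*$. Both observed covariances are block
diagonal, with blocks
\[
 \begin{pmatrix}1&\epsilon_{ij}\beta\\ \epsilon_{ij}\beta&1\end{pmatrix}
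 \quad\text{in class }0,\qquad
 \begin{pmatrix}e^{\theta_i}&\epsilon_{ij}\beta\\
 \epsilon_{ij}\beta&e^{\theta_j}\end{pmatrix}
 \quad\text{in class }1 .
\]
When $r$ is odd there is also one scalar block. The log likelihood ratio of
class $1$ to class $0$ is
\[
 \ell_D(z)=\ell^\circ(z)+\sum_{\text{pairs}}\epsilon_{ij}b_{ij}z_iz_j,
 \qquad
 b_{ij}=\frac{\beta(1-e^{\theta_i+\theta_j})}
 {(1-\beta^2)(e^{\theta_i+\theta_j}-\beta^2)},
\]
where $\ell^\circ$ depends on the pairs but not on their signs. Moreover
\begin{equation}
 |b_{ij}|\ge\beta|1-e^{-\theta_i-\theta_j}|
 \ge\beta e^{-2K}|\theta_i+\theta_j| .
 \label{eq:bij}
\end{equation}

\emph{Separating the observation from its quality.}
Work under class $0$, indicated by the subscript $0$. Each pair has
covariance eigenvalues $1\pm\beta$. Its density is therefore at least
$1-\beta$ times the density of $\N(0,(1-\beta)I_2)$, whatever its sign. We
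can thus generate the pairs independently as follows. With probability
$1-\beta$, call the pair \emph{clean} and draw it from
$\N(0,(1-\beta)I_2)$. Otherwise draw it from the normalized remainder of
its density.

Let $S$ be the set of coordinates in clean pairs, and put $n=|S|$. Let
$\mathcal T$ record $S$, the other pairs with their signs, and $Z_{S^c}$.
Given $\mathcal T$, the vector $X=Z_S/\sqrt{1-\beta}$ is standard Gaussian,
the pairing of $S$ is uniform, and its signs are uniform. These three
objects are conditionally independent. Also, given $\mathcal T$, $F(Z)$ is
a feature map of $X$ of size $m$ and degree $d$. Let $R_{ij}$ be its
residuals, as in Lemma~\ref{lem:pairs}.

Revealing $\mathcal T$ can only reduce the mean conditional variance of
$\ell_D(Z)$. The law of $X$ given $(F(Z),\mathcal T,D)$ is its law given
$(F(Z),\mathcal T)$. Averaging over the clean signs therefore removes the
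covariances between distinct terms of $\ell_D$. Two given coordinates of
$S$ are paired with probability $1/(n-1)$. Hence
\begin{equation}
 \E_0\Var_0(\ell_D(Z)\mid F(Z),D)
 \ge(1-\beta)^2\,\E\Bigl[\frac1{2(n-1)}
 \sum_{\substack{i,j\in S\\ i\ne j}}b_{ij}^2R_{ij}\Bigr],
 \label{eq:cleansum}
\end{equation}
where the bracket is zero if $S$ is empty.

The pairs that are not clean contain at most $\alpha r/8$ coordinates on
average. So $n\ge r-1-\alpha r/4$ with probability at least $1/2$. On this
event, $\alpha r\ge12$ gives $n\ge r/2$ and $m+2\le(1-\alpha/2)n$. Given
its size, $S$ is uniformly distributed, so $\sum_{i\in S}\theta_i^2$ has
conditional mean $(n/r)\|\theta\|^2$. Combining \eqref{eq:bij},
\eqref{eq:cleansum} and Lemma~\ref{lem:pairs} gives
\begin{equation}
 \E_0\Var_0(\ell_D(Z)\mid F(Z),D)\ge c_1\|\theta\|^2,\qquad
 c_1=\tfrac18(1-\beta)^2\beta^2e^{-4K-2\kappa_3d/\alpha}.
 \label{eq:logodds}
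\end{equation}

\emph{Moments of the log likelihood ratio.}
Fix a value of $D$, and let $\mu_i$ be the eigenvalues of
$(C_0+D)^{-1}(C_1+D)$. The choice of $\beta$ gives
\[
 \mu_i\ge e^{-K}/3,\qquad
 \sum_i(\mu_i-1)^2\le(1-\beta)^{-2}\sum_i(e^{\theta_i}-1)^2
 \le2e^{2K}\|\theta\|^2 .
\]
Under class $0$, $\ell_D(Z)$ has the law of
\[
 \tfrac12\sum_i(1-\mu_i^{-1})(g_i^2-1)
 -\tfrac12\sum_i(\log\mu_i-1+\mu_i^{-1}),
\]
with independent standard normal $g_i$. We have
$0\le\log\mu-1+\mu^{-1}\le(\mu-1)^2/\mu$ and
$\E\{\sum_ia_i(g_i^2-1)\}^4\le60\|a\|^4$. So for a constant $A_K$
depending only on $K$,
\begin{equation}
 \E_0\ell_D(Z)^4\le A_K\|\theta\|^4,\qquad
 -\E_0\ell_D(Z)\le A_K\|\theta\|^2 .
 \label{eq:moments}
\end{equation}
Mutual information is at most the class-averaged divergence to any
reference law. Taking the class-$1$ law as reference gives
$I_D(Y;Z)\le-\pi_0\E_0\ell_D(Z)\le A_K\|\theta\|^2$. The second inequality
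in \eqref{eq:budget} thus holds with $c'=c/A_K$.

\emph{From log odds to log loss.}
Under class $0$, let $\ell,\ell'$ be conditionally independent copies of
$\ell_D(Z)$ given $(F(Z),D)$. By \eqref{eq:logodds},
$\E(\ell-\ell')^2\ge2c_1\|\theta\|^2$. On the event
$\max(|\ell|,|\ell'|)>L$ we have
$(\ell-\ell')^2\le4(\ell^4+\ell'^4)/L^2$. Take $L^2=8A_KK^2/c_1$. By
\eqref{eq:moments}, this event then contributes at most $c_1\|\theta\|^2$.

The posterior probability of class $1$ is
$p(\ell)=\pi_1e^\ell/(\pi_0+\pi_1e^\ell)$. Let $\sigma>0$ be the minimum of
its derivative on $[-L,L]$. Then
$\E\{p(\ell)-p(\ell')\}^2\ge\sigma^2c_1\|\theta\|^2$. The left side is
twice the mean conditional variance of $p(\ell)$. Every function
$\widehat p$ of $(F(Z),D)$ therefore satisfies
\[
 \E_0\{p(\ell_D(Z))-\widehat p\}^2\ge\tfrac12\sigma^2c_1\|\theta\|^2 .
\]
Let $\widehat p=\Prob(Y=1\mid F(Z),D)$. The mean gap is the expected
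divergence between the Bernoulli laws with parameters $p(\ell_D(Z))$ and
$\widehat p$. By Pinsker's inequality,
\[
 \E_D\Delta(F,D)\ge2\pi_0\,\E_0\{p(\ell_D(Z))-\widehat p\}^2
 \ge\pi_0\sigma^2c_1\|\theta\|^2. \qedhere
\]
\end{proof}

Fix $d\ge2$, $\eta$, $K$ and the priors, and let $r\to\infty$ along any
sequence of distinct regime pairs. If the features lose a vanishing
fraction of the class information, uniformly on $\mathcal U$, then
$m\ge(1-o(1))r$. Proposition~\ref{prop:upper} attains zero loss with $m=r$.
The random quality does not depend on $F$, so the bound also covers
features that are randomized or fitted on independent data.

Some bound on $\|\theta\|$ is necessary. If $\Sigma=I_r$ and
$C_1-C_0=I_r$, the class means of $\|Z\|^2/r$ differ by one, while its
class variances are $O(1/r)$. The total energy alone then has a vanishing
gap on $\mathcal U$.

\section{The value of a small feature budget}
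\label{sec:small}
\subsection{Explained variance does not grow with the dimension}
When $m$ is much smaller than $r$, the features explain almost none of the
variance. The proof restricts them to a random subspace of dimension
comparable to $md$, where Theorem~\ref{thm:smallball} applies.

\begin{theorem}[Dimension-free bounds at first and second order]
\label{thm:levels}
Let $X\sim\N(0,I_r)$, and let $F=F(X)$ be the value of a feature map of
size $m$ and degree $d$. Then
\begin{align}
 \bigl(\E\|\E[X\mid F]\|^4\bigr)^{1/2}&\le\kappa_4\,md,\label{eq:level1}\\
 \E\|\E[XX^\top-I_r\mid F]\|_{\rm Fr}^2&\le\kappa_5\,(md)^2,
 \label{eq:level2}
\end{align}
where $\|\cdot\|_{\rm Fr}$ is the Frobenius norm.
\end{theorem}
\begin{proof}
We may assume $d\ge2$. Let $v(F)$ be a Borel unit vector in the direction
of $\E[X\mid F]$, and put $S=v(F)^\top X$. Then
$\|\E[X\mid F]\|\le\E[S_+\mid F]$, so it suffices for \eqref{eq:level1} to
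bound the upper tail of $S$.

Fix an integer $s\ge1$ and put $n=3mds$. Let $W$ be an $r\times n$ standard
Gaussian matrix, and let $a\sim\N(0,I_n)$ be independent of it. Realize $X$
as $W\hat a$, where $\hat a=a/\|a\|$. Given $a$, the matrix
$W(I_n-\hat a\hat a^\top)$ is independent of $X$. Hence
\[
 W^\top v(F)=S\hat a+\xi,
\]
where $\xi$ is standard Gaussian on $\hat a^\perp$ given $(a,X)$. Estimate
$a$ by $\tilde a=\|a\|\,W^\top v(F)/\|W^\top v(F)\|$. If $S>0$, then
$\|\tilde a-a\|\le2\|a\|\|\xi\|/S$. By \eqref{eq:chisq}, for every
$\delta>0$,
\begin{equation}
 \Prob(S>12\sqrt n/\delta)
 \le2e^{-n}+\Prob(\|\tilde a-a\|<\delta\sqrt n).
 \label{eq:reduce}
\end{equation}

For fixed $W$, the estimate $\tilde a$ is a Borel function of $2m+1$
polynomials in $a$ of degree at most $d$. To see this, let $F^{(j)}$ be the
homogeneous part of degree $j$ of the feature map. Then
\[
 F(W\hat a)=\|a\|^{-d}\!\!\sum_{d-j\text{ even}}\!\!\|a\|^{d-j}F^{(j)}(Wa)
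 +\|a\|^{1-d}\!\!\sum_{d-j\text{ odd}}\!\!\|a\|^{d-1-j}F^{(j)}(Wa).
\]
The two sums supply $2m$ of the polynomials, and $\|a\|^2$ is the last.
Apply Theorem~\ref{thm:smallball} conditionally on $W$, with
$\delta=e^{-32}$. Since $2m+1\le n/2$ and $(2m+1)ds\le n$, its last term is
at most $e^{15n}\delta^{n/2}=e^{-n}$. Thus \eqref{eq:reduce} gives
\[
 \Prob\bigl(S>12e^{32}\sqrt{3mds}\bigr)\le(\kappa_1+4)e^{-s}
 \qquad(s=1,2,\ldots).
\]
Summing these tails gives $\E S_+^4=O((md)^2)$, which proves
\eqref{eq:level1}.

For \eqref{eq:level2}, let $X'$ be an independent copy of $X$, and put
\begin{equation}
 X^\pm=(X\pm X')/\sqrt2,\qquad h=\E[X^-\mid F,X^+].
 \label{eq:split}
\end{equation}
The vectors $X^\pm$ are independent and standard Gaussian. Given $X^+$, $F$
is a feature map of $X^-$, so \eqref{eq:level1} gives
$\E\|h\|^4\le(\kappa_4md)^2$. Write $M=\E[XX^\top-I_r\mid F]$ and
$N=\E[\|h\|^2\mid F]$. Then
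\[
 \E[X^+h^\top\mid F]=\E[X^+(X^-)^\top\mid F]=\tfrac12M,\qquad
 \E[X^+(X^+)^\top\mid F]=I_r+\tfrac12M .
\]
The Cauchy--Schwarz inequality, applied to each column of the first matrix,
gives
\[
 \tfrac14\|M\|_{\rm Fr}^2\le\|I_r+\tfrac12M\|_{\rm op}\,N
 \le N+\tfrac12N^2+\tfrac18\|M\|_{\rm Fr}^2 .
\]
Hence $\|M\|_{\rm Fr}^2\le8N+4N^2$. Take expectations and use
$\E N^2\le\E\|h\|^4$.
\end{proof}

In particular, $\E\|\E[X\mid F]\|^2\le\kappa_4md$. Both orders in $m$ are
attained. For $F=(X_1,\ldots,X_m)$, the explained variance is $m$ and the
left side of \eqref{eq:level2} is $m(m+1)$.

\subsection{Nonlinear decoding at most squares the budget}
Consider the setting of \cite[Proposition~4.5]{HO}. Finitely many qualities
$D_l$ have weights $w_l>0$, log odds $\ell_l$, and precision contrasts
$B_l=(C_1+D_l)^{-1}-(C_0+D_l)^{-1}$. Let $G=\sum_lw_lB_l\otimes B_l$ act on
symmetric matrices with the Frobenius inner product. List its eigenvalues
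in decreasing order, and let $T_j$ be their sum beyond index $j$. Under the
reference law $X\sim\N(0,I_r)$, the best $m$ quadratic features with linear
decoders have weighted squared error $T_m/2$.

\begin{corollary}[Spectral bound for arbitrary decoders]
\label{cor:spectral}
For every feature map of size $m$ and degree $d$, and all Borel decoders
$g_l$,
\[
 \sum_lw_l\,\E\{\ell_l(X)-g_l(F(X))\}^2\ge\tfrac12T_j,\qquad
 j=\lceil\kappa_5(md)^2\rceil .
\]
For $d=2$, the statement is false for every index $j<m(m+1)/2$.
\end{corollary}
\begin{proof}
With $M$ as above, put $\mathcal P=\frac12\E[M\otimes M]$. For symmetric
$B$,
\[
 \E\Var(X^\top BX\mid F)=2\|B\|_{\rm Fr}^2-\E\langle B,M\rangle^2
 =2\langle B,(I-\mathcal P)B\rangle .
\]
Thus $0\preceq\mathcal P\preceq I$, and \eqref{eq:level2} gives
$\tr\mathcal P\le j$. Since $\ell_l(x)+\frac12x^\top B_lx$ is constant, the
least error is $\frac12\tr\{G(I-\mathcal P)\}$. In an eigenbasis of $G$,
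the diagonal entries of $\mathcal P$ lie in $[0,1]$ and sum to at most $j$.
The error is therefore at least $T_j/2$.

For the last assertion, take $r=m$ and $C_0\ne C_1$. The precision
contrasts of any nonempty open set of qualities span all symmetric matrices
\cite[Theorem~4.4]{HO}. So some finite ensemble has $T_j>0$ for every
$j<m(m+1)/2$. The $m$ forms of Proposition~\ref{prop:upper} have zero error
on this ensemble.
\end{proof}

\subsection{A correlated-noise example with almost total loss}
The fraction in Theorem~\ref{thm:budget} is small. For particular regimes
the loss can be almost complete. We extend the sufficient-residual example
of \cite[\S4.8]{HO} by letting the quality decide which mode is correlated
with the informative one.

Take equal priors, $0<v_0<v_1$ and $n=r-1$. Let $X\sim\N(0,I_n)$ be
independent of $(Y,U)$, where $U\mid Y=k\sim\N(0,v_k)$. At quality $D_j$,
$1\le j\le n$, observe
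\[
 Z=(Z_0,X),\qquad Z_0=X_j+U .
\]
Let $\Sigma_j$ be the class-$0$ covariance and $2\lambda$ its least
eigenvalue. The model of Section~\ref{sec:model} holds with
$C_0=\lambda I_r$, $C_1=C_0+(v_1-v_0)e_0e_0^\top$ and
$D_j=\Sigma_j-\lambda I_r$. Their condition numbers do not depend on $r$ or
$j$.

\begin{proposition}[A sublinear budget is no better than one energy]
\label{prop:total}
Fix $v_0$ and $v_1$. For every sequence of feature maps with $md=o(r)$,
\[
 \liminf_{r\to\infty}\frac1n\sum_{j=1}^n\Delta(F,D_j)
 \ge I(Y;U)-I(Y;Z_0).
\]
The right side is the gap of the single energy $z_0^2$. It tends to
$\log2$ when $v_0=v_1^2$ and $v_1\downarrow0$.
\end{proposition}
\begin{proof}
Fix $z_0\in\R$. Put $\chi_j(t)=\E[e^{itX_j}\mid F(z_0,X)]$, and define $h$
by \eqref{eq:split} for the feature map $F(z_0,\cdot)$. Integrating over
$X'$ gives
\[
 \E\bigl[\sqrt2X_j^-e^{it\sqrt2X_j^+}\mid X\bigr]
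 =(X_j-it)\,e^{itX_j-t^2/2},
\]
and therefore
\[
 \frac{d}{dt}\{e^{t^2/2}\chi_j(t)\}
 =i\sqrt2\,e^{t^2}\,\E\bigl[h_je^{it\sqrt2X_j^+}\mid F(z_0,X)\bigr].
\]
Since $\chi_j(0)=1$ and $\E\|h\|^2\le\kappa_4md$, for each $t$ we obtain
\begin{equation}
 \frac1n\sum_j\E|\chi_j(t)-e^{-t^2/2}|
 \le|t|\,e^{t^2/2}\sqrt{2\kappa_4md/n}\longrightarrow0 .
 \label{eq:char}
\end{equation}

Let $\phi_v$ be the density of $\N(0,v)$. Consider the measure
$dz_0\,\Prob(F(z_0,X)\in dy)$. With respect to it, the pair $(Z_0,F(Z))$
has, in class $k$ and at quality $D_j$, the density
\[
 p_{kj}(z_0,y)=\E[\phi_{v_k}(z_0-X_j)\mid F(z_0,X)=y].
\]
Write $\phi_{v_k}$ by Fourier inversion. The left side of \eqref{eq:char}
is at most $2$, so dominated convergence gives
\[
 \frac1n\sum_j\E\bigl|p_{kj}(z_0,F(z_0,X))-\phi_{1+v_k}(z_0)\bigr|
 \longrightarrow0 .
\]
This expression is at most $2\phi_{1+v_k}(z_0)$, so its integral over $z_0$
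also tends to zero.

Take $j$ uniformly at random. The law of $(Y,j,Z_0,F(Z))$ is thus within
$o(1)$, in total variation, of a law that has the same $(Y,Z_0)$ marginal
and makes $Y$ independent of $(j,F(Z))$ given $Z_0$. The conditional
entropy of a binary label is uniformly continuous in total variation.
Indeed it is the least expected log loss, and clipping a predictor to
$[\epsilon,1-\epsilon]$ bounds that loss at a cost of at most
$-\log(1-\epsilon)$. Hence $H(Y\mid F(Z),j)\ge H(Y\mid Z_0)-o(1)$. Since
$H(Y\mid Z,j)=H(Y\mid U)$, the inequality follows.

The energy $Z_0^2$ is sufficient for $Y$ given $Z_0$, which identifies its
gap. When $v_0=v_1^2$ and $v_1\downarrow0$, the total variation distance
between the class laws tends to one for $U$ and to zero for $Z_0$. This
gives the limit $\log2$.
\end{proof}

\section{Discussion}
\label{sec:discussion}
\subsection{Contribution and connections}
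The quadratic count of Hamzi and Owhadi combines two costs. Changing
quality forces the features to retain nearly $r$ degrees of freedom,
whatever the decoder. Linearity of the decoder then squares this number.
Theorem~\ref{thm:budget} establishes the first cost in log loss, and
Corollary~\ref{cor:spectral} shows that dropping linearity can recover no
more than the square. Theorems~\ref{thm:smallball} and~\ref{thm:levels} do
not involve regimes. They apply to any polynomial encoder of Gaussian data.

\subsection{Scope and research directions}
The results are sharp in the leading constant of the budget and in the
orders $m$ and $m^2$. We do not claim optimal dependence on $d$ or
$\alpha$, and the constants are far too conservative for numerical design.
The size of the gap when $0<r-m=o(r)$ is not determined here.
Corollary~\ref{cor:spectral} uses the reference law, whereas
Theorem~\ref{thm:budget} and Proposition~\ref{prop:total} use the actual
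class mixture. Features chosen adaptively from earlier feature values are
not covered.

\section{Conclusion}
\label{sec:conclusion}
Under varying correlated noise, two centered Gaussian regimes at bounded
distance need $(1-o(1))r$ fixed features of bounded degree to retain all
but a vanishing fraction of their information, and $r$ quadratic forms
retain all of it. Nonlinear decoding thus lowers the budget from
$r(r+1)/2$ to $r$, and to first order no further.

\begin{thebibliography}{99}
\bibitem{AG} H.~Alpert and L.~Guth. A family of maps with many small
fibers. \emph{J. Topol. Anal.} 7, 2015. arXiv:1402.2856.
\bibitem{BCE} R.~Balan, P.~Casazza and D.~Edidin. On signal reconstruction
without phase. \emph{Appl. Comput. Harmon. Anal.} 20, 2006.
\bibitem{BHO} L.~P. Barnes, Y.~Han and A.~\"Ozg\"ur. Lower bounds for
learning distributions under communication constraints via Fisher
information. \emph{J. Mach. Learn. Res.} 21, 2020. arXiv:1902.02890.
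\bibitem{BJKS} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar and D.~Sivakumar. An
information statistics approach to data stream and communication
complexity. \emph{J. Comput. System Sci.} 68, 2004.
\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm
inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res.
Lett.} 8, 2001.
\bibitem{EH} K.~Ecker and G.~Huisken. Mean curvature evolution of entire
graphs. \emph{Ann. of Math.} 130, 1989.
\bibitem{Federer} H.~Federer. \emph{Geometric Measure Theory}. Springer,
1969.
\bibitem{Gromov} M.~Gromov. Isoperimetry of waists and concentration of
maps. \emph{Geom. Funct. Anal.} 13, 2003.
\bibitem{HO} B.~Hamzi and H.~Owhadi. Stochastic Kernel Mode Decomposition:
Information, uncertainty, and conditional regime inference.
arXiv:2611.16874, 2026.
\bibitem{Huisken} G.~Huisken. Asymptotic behavior for singularities of the
mean curvature flow. \emph{J. Differential Geom.} 31, 1990.
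\bibitem{Kane} D.~M. Kane. The Gaussian surface area and noise sensitivity
of degree-$d$ polynomial threshold functions. \emph{Comput. Complexity} 20,
2011.
\bibitem{Klartag} B.~Klartag. Eldan's stochastic localization and tubular
neighborhoods of complex-analytic sets. \emph{J. Geom. Anal.} 28, 2018.
arXiv:1702.02315.
\bibitem{KZ} E.~Kosov and A.~Zhukova. Nondegeneracy and regularity of
polynomial pushforwards. arXiv:2608.01516, 2026.
\bibitem{Mumford} D.~Mumford. \emph{Algebraic Geometry I: Complex
Projective Varieties}. Springer, 1976.
\bibitem{Talagrand} M.~Talagrand. How much are increasing sets positively
correlated? \emph{Combinatorica} 16, 1996.
\bibitem{WV} Y.~Wu and S.~Verd\'u. R\'enyi information dimension:
Fundamental limits of almost lossless analog compression. \emph{IEEE Trans.
Inform. Theory} 56, 2010.
\bibitem{YC} Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application
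in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.
\end{thebibliography}
\end{document}
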